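# CompactSAg: Secure Aggregation with Heterogeneous Quantization and ½ log κ Bits of Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation by additive masking makes every user transmit in a ring large enough to hold the sum of all $N$ updates. A user with a coarse quantizer therefore pays both for the number of users and for their precision. HeteroSAg lowers this cost by disclosing partial sums of small groups. We show that no such disclosure is needed. Using only a pseudorandom generator with $\kappa$-bit seeds, our scheme *CompactSAg* lets a user with $K$ quantization levels upload $\log K+\frac12\log\kappa+O(1)$ bits per coordinate, whatever the number of users and their quantizers. The cost of one further vector is divided among all users. The server learns the exact aggregate and nothing else, and no user's message depends on another user's update. We also prove a converse for protocols in which the server expands only seeds that the setup or other users have expanded, a class that contains the standard masking protocols. When the honest parties are efficient, an overhead of $\frac12\log\kappa-O(\log\log\kappa)$ bits is necessary in this class. If the setup may be long, we determine the optimal rate up to an additive constant.

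## 1 Introduction

In each round of federated learning (FL), $N$ users compute model updates of dimension $m$, and a server averages them. Users quantize their updates to save bandwidth. They protect the updates with secure aggregation (SecAg) [2], which adds random masks that can be removed only from the total.

Elkordy and Avestimehr [1] identified two ways in which these tools conflict.

- **(System heterogeneity)** Masks cancel only if all users work modulo the same number. A user on a slow link cannot shorten its message by choosing a coarser quantizer than the others.
- **(Bandwidth expansion)** The modulus must exceed the sum. This adds about $\log N$ bits to every coordinate, even with one-bit quantization. The same difficulty is raised in [3].

Their scheme, HeteroSAg, runs SecAg separately on segments of the updates within small groups. Both costs fall, but the server sees each of the partial sums. This leads to the question we study: *how many bits must a user add to its own quantized update if the server is to learn only the total?*

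### 1.1 Main contributions

Let $\kappa$ be the seed length of the pseudorandom generator (PRG). Our answer is about $\frac12\log\kappa$ bits per coordinate.

1. CompactSAg gives every user an upload of $\log K_i+\frac12\log\kappa+O(1)$ bits per coordinate, where $K_i$ is its own number of levels. It has full privacy and tolerates dropouts (Theorem 1). In the threat model of [1], its setup is one shared seed. A longer input-independent setup gives privacy when users collude with the server.
2. The term $\frac12\log\kappa$, including the constant $\frac12$, is necessary for seed-revealing protocols, even with arbitrary correlated randomness (Theorem 2).
3. When a long setup is allowed, our upper and lower bounds differ by an absolute constant (Corollary 1).

The results are asymptotic and concern parties that follow the protocol. We do not address the Byzantine robustness also studied in [1].

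### 1.2 Related works

Later masking protocols reduce the costs of key distribution and dropout recovery [4, 5, 6], and others use homomorphic encryption [7, 8]. All of these encode each coordinate in a space that holds the sum. Chen et al. [9, Lemma 3.1] show that, under their perfect-security conditions, each message needs as much entropy as the sum. Theorem 1 shows that a PRG suffices to escape this bound, and Theorem 2 gives the bound that replaces it.

Short uploads are known in other models. Prio+ [10] and ScionFL [11] use several non-colluding servers that convert shares interactively. Under algebraic assumptions, garbled inputs can be compressed to online rate $1+o(1)$ [12, 13], and succinct homomorphic secret sharing [14] is a related tool. These methods lie outside our converse. From a PRG alone, the earlier options we know are to send a full ring element or to send garbled-circuit keys, at nearly $\kappa$ bits per input bit.

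We use several existing ideas. Rejection sampling to erase a secret shift is due to Lyubashevsky [15]. Feldman and Talwar [16] select among seeded samples to compress private reports. Boyle et al. [17] puncture a key at an input-dependent point, obtain inverse-polynomial privacy, and amplify it by a method different from ours. Our unmasking step is that of [5, 6], and our converse uses the heavy-query method of [18, 19]. The new ingredients are a Gaussian selection rule that needs little noise, a single hidden switch that removes the remaining leakage, and an entropy argument that charges revealed seeds against message length.

## 2 Background

We write $[K]=\{0,\dots,K-1\}$ and take $\log$ to base 2. Floors act on each coordinate. Let $G$ be a PRG with $\kappa$-bit seeds and polynomial stretch, and let $G(k)_c$ be the $c$-th block of its output. The following two tools are built from $G$ in a black-box way.

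**Punctured trees [20, 21].** A root seed expands to $J$ leaf seeds, where $J$ is a power of two. For any fixed $j$, a *punctured key* of $\kappa\log J$ bits determines all leaves except leaf $j$. That leaf is pseudorandom given the key.

**Distributed point functions (DPFs) [22, 23].** Let $\mathbb G$ be a finite abelian group, $\alpha\in\{1,\dots,n\}$ and $\beta\in\mathbb G$. One can generate keys $d_0,d_1$ of $O(\kappa\log n+\log|\mathbb G|)$ bits that expand to vectors in $\mathbb G^n$ with
$$\mathrm{Ev}(d_0)-\mathrm{Ev}(d_1)=\beta\,\mathbf 1_\alpha .$$
Either key alone is computationally indistinguishable from the key with the same index for the zero function.

## 3 Problem Formulation

### 3.1 System model

User $i\in\{1,\dots,N\}$ quantizes a common interval into $K_i\ge2$ equally spaced levels and obtains $x_i\in[K_i]^m$. Let $\Lambda$ be the least common multiple of the numbers $K_i-1$, and put $\omega_i=\Lambda/(K_i-1)$. Learning the aggregate of a set $\mathcal U$ of surviving users is equivalent to learning
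$$S=\sum_{i\in\mathcal U}\omega_i x_i .$$
Let $R$ be a prime with $N\Lambda<R\le 2N\Lambda$. We assume $\log R\le\kappa^2$.

A *masking protocol* has three phases.

1. **Setup.** The parties receive correlated states that are independent of the inputs.
2. **Upload.** Each user sends the server one message, computed from its state and its input.
3. **Unmasking.** The server announces $\mathcal U$. Each remaining user replies using only its state and $\mathcal U$.

If at least $U$ users reply, the server must output $S$, except with probability $\eta$.

**Threat model.** Channels are private. The server is curious and may collude with a fixed set of $C<U$ users. Its view includes any late uploads of dropped users. Privacy means that, for each $\mathcal U$, the coalition cannot distinguish two input profiles that agree on its own inputs and on $S$. The setting of [1], where users collude only with each other, is $C=0$.

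### 3.2 Challenges

**Example 1.** Let $x$ be one bit, and let $r$ be uniform on $[B]$. The integer $x+r$ costs about $\log B$ bits and can be added in any ring. However, it reveals $x$ with probability $1/B$, so negligible leakage requires a superpolynomial $B$. The value $(x+r)\bmod B$ hides $x$ perfectly, but it drops a carry that depends on $x$. The server must restore that carry without learning whether it occurred.

Carries are possible in only a $1/B$ fraction of the coordinates, and a DPF can restore one of them secretly. Balancing the two costs gives an overhead of about $\log\kappa$ (Proposition 1). Halving this overhead requires masking many coordinates jointly.

### 3.3 Performance metric

**Definition 1 (Rate).** The rate $b_i$ is the fixed number of bits that user $i$ sends in the upload and unmasking phases, divided by $m$.

For the converse, we model the PRG as an oracle. A protocol is *$(T,\varepsilon)$-private* if no distinguisher with the server's view, $T$ oracle calls and unlimited computation has advantage above $\varepsilon$.

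**Definition 2 (Seed-revealing protocol).** A protocol is *$q$-seed-revealing* for user $i$ if the setup and the other users together call the oracle on at most $q$ points, and the honest server calls it only on those points.

There is no restriction on the encoding, the size of the setup, or the other users' messages. SecAg and its variants [2, 4] are seed-revealing once key agreement and mask expansion are counted as setup. So is every information-theoretic masking protocol, and so is every scheme in this paper.

## 4 The Proposed CompactSAg

### 4.1 Compact masks

A *compact mask* for $[K]^n$ consists of three efficient algorithms.

- Generation produces a secret state and a mask $w\in\mathbb Z_R^n$ before the input is known.
- Encoding maps the state and an input $x$ to a message $M$.
- Expansion maps $M$ to $x+w \bmod R$, except with negligible probability.

We require *hiding*: the messages for any two inputs are computationally indistinguishable. Only in Proposition 2 does generation also give the server a table. Hiding then applies to the table and the message together.

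Our encoder cancels $x$ by biasing $\kappa$ Gaussian vectors in the direction opposite to $x$.

**Lemma 1 (Gaussian selection).** *Let $s,\theta>0$, and let $\varphi$ be the density of $\mathcal N(0,2s^2I_n)$. Let $x=\|x\|u$, where $u$ is a unit vector and $\|x\|\le\kappa\theta s$. Draw $\zeta\sim\mathcal N(0,\kappa)$, and reset it to $0$ if $|\zeta|>\kappa\theta$. Put*
$$\nu=\frac{\|x\|/s-\zeta}{\kappa},\qquad 
\rho(r)=\sqrt2\,\exp\!\Big(\frac{\nu^2}{2}-\Big(\frac{\langle r,u\rangle}{2s}+\nu\Big)^2\Big).$$
*Then $0<\rho\le\sqrt2\,e^{2\theta^2}$, and $\rho\varphi$ is a probability density. If $r_a$, $a\in[\kappa]$, are independent samples from $\rho\varphi$ given $\zeta$, then $x+\sum_a r_a$ is within total variation distance $2e^{-\kappa\theta^2/2}$ of $\mathcal N(0,\sigma^2I_n)$, where $\sigma^2=2\kappa s^2$.*

We use the parameters
$$n=\kappa^2\lceil\log\kappa\rceil,\qquad \theta=\tfrac12\sqrt{\ln\kappa},\qquad s=\frac{K\sqrt n}{\kappa\theta},\qquad \gamma=\frac1{4n\kappa},$$
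and let $J$ be the least power of two that is at least $\kappa^9$. Then $\rho\le\sqrt{2\kappa}$ and $\sigma=\Theta(K\sqrt\kappa)$. Let $\Gamma$ convert a uniform block of bits into a sample of $\mathcal N(0,2s^2)$.

**Step 1 (Two arrays).** Generate $\kappa$ independent trees with leaves $k_{a,j}$, for $a\in[\kappa]$ and $j\in[J]$. Draw $\alpha\in\{1,\dots,n\}$ and $\Delta\in\{0,1\}^\kappa$ uniformly. Generate DPF keys $d_0,d_1$ for $\Delta\mathbf 1_\alpha$ over $(\{0,1\}^\kappa,\oplus)$. For $e\in\{0,1\}$, put $z^e=\mathrm{Ev}(d_e)$ and
$$A^e_{a,j,c}=\Gamma\big(G(k_{a,j})_c\oplus G(z^e_c)_{(a,j)}\big),\qquad c=1,\dots,n.$$
Each array has $\kappa$ batches of $J$ rows $A^e_{a,j}\in\mathbb R^n$. The two arrays differ only in column $\alpha$.

**Step 2 (One mask).** Let $w^e=\lfloor\sum_{a,j}A^e_{a,j}\rfloor$. Generate DPF keys $d'_0,d'_1$ over $\mathbb Z_R$ for the point function $w^1-w^0$. The mask is
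$$w=w^0+\mathrm{Ev}(d'_0)=w^1+\mathrm{Ev}(d'_1).\tag{1}$$
This completes generation.

**Step 3 (Hidden switch).** Given $x$, draw $\zeta$ and define $\rho$ as in Lemma 1. Let $\rho_c(r)$ be the mean of $\rho$ when the first $c$ coordinates of $r$ are kept and the others are redrawn from $\mathcal N(0,2s^2)$. This is an explicit Gaussian integral, with $\rho_0=1$ and $\rho_n=\rho$. Define
$$\mu_{a,c}(A)=\frac1J\sum_j\rho_c(A_{a,j}),\qquad L_c(A)=\prod_a\mathrm{clip}\big(\mu_{a,c}(A)\big),$$
where clip projects onto $[1-\gamma,1+\gamma]$. Then $L_0=1$ and $|L_c-1|\le 1/(2n)$. Choose $e\in\{0,1\}$ with probability
$$\tfrac12\big(1+nL_\alpha(A^e)-nL_\alpha(A^{1-e})\big).\tag{2}$$

**Step 4 (Encoding).** In each batch $a$, choose $j_a$ with probability proportional to $\rho(A^e_{a,j})$. Let $v$ be the sum of all rows of $A^e$ that were not chosen. Send $e$, $d_e$, $d'_e$, the indices $j_a$, the keys punctured at these indices, and the integer vector
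$$h=x+w^e-\lfloor v\rfloor .$$

**Step 5 (Expansion).** The server computes $v$ from $d_e$ and the punctured keys. It outputs $h+\lfloor v\rfloor+\mathrm{Ev}(d'_e)$, which equals $x+w$ by (1).

The vector $h$ is short because, up to rounding, it is $x$ plus only the $\kappa$ chosen rows. Step 4 alone would leave an inverse-polynomial leak. It would produce the distribution of Lemma 1 if the law of the array were first reweighted by $L_n$. Step 3 performs this reweighting: averaged over the secret $\alpha$ and $\Delta$, twice the probability in (2) telescopes to $L_n$.

### 4.2 CompactSAg for heterogeneous quantization

To avoid rounding, assume that $m$ is a multiple of the block length $n$ and of $U-C$. User $i$ applies an independent compact mask with $K=K_i$ to each block. Let $w_i\in\mathbb Z_R^m$ be its whole mask.

**Setup.** User $i$ forms a polynomial $f_i$ of degree below $U$ with coefficients in $\mathbb Z_R^{m/(U-C)}$. The lowest $C$ coefficients are uniform, and the others are the $U-C$ pieces of $w_i$. User $j$ receives $f_i(j)$.

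**Upload.** User $i$ sends its encoded blocks, and the server expands them to $x_i+w_i$.

**Unmasking.** User $j$ sends $\sum_{i\in\mathcal U}\omega_if_i(j)$. From any $U$ replies, the server interpolates $\sum_{i\in\mathcal U}\omega_iw_i$ and recovers $S$.

When $C=0$, the users can derive all generation coins from one seed that the server does not know. Each user then computes its shares locally, so none are transmitted. If there are no dropouts, the reply can be attached to the upload.

### 4.3 Theoretical guarantees

The proofs are in the appendices. Unless stated otherwise, $N$ and $m$ are polynomial in $\kappa$. All $O(1)$ terms are absolute constants.

**Theorem 1 (Achievability).** *If $G$ is a PRG, then for all $0\le C<U\le N$, CompactSAg is a private masking protocol with negligible error, and every user $i$ has rate*
$$b_i\le\log K_i+\tfrac12\log\kappa+O(1)+\frac{\lceil\log R\rceil}{U-C}.\tag{3}$$
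*For $C=0$, the setup is a single $\kappa$-bit seed shared by the users.*

**Theorem 2 (Converse).** *Let user $i$ be one of $g$ users with $K$ levels. Consider a $(T,\varepsilon)$-private masking protocol that is $q$-seed-revealing for user $i$, where $q\ge1$, and whose error is $\eta\le1/\log(gK)$. If*
$$\delta=\max\Big\{\frac1{g^2},\ \frac{\log(q+1)}{\log T},\ \frac{\log(q+1)}m,\ \varepsilon\Big\}\le\frac18,$$
*then*
$$b_i\ge\log K+\tfrac12\log(1/\delta)-6.$$

**Remark 1.** Take $T=2^{\kappa/2}$, $q=\mathrm{poly}(\kappa)$, $g\ge\sqrt\kappa$, $m\ge\kappa$ and $\varepsilon\le1/\kappa$. Theorem 2 gives
$$b_i\ge\log K+\tfrac12\log\kappa-\tfrac12\log\log\kappa-O(1).$$
The last term of (3) is $O(1)$ once $U-C\ge\log R$. The two bounds then differ by $\frac12\log\log\kappa+O(1)$.

**Remark 2.** For unconditional privacy, let $q=1$ and $T\to\infty$. If $g\ge 3$, $m\ge g^2$ and $\varepsilon\le g^{-2}$, then $b_i\ge\log K+\log g-6$. Thus the saving in Theorem 1 depends on computational privacy.

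CompactSAg samples about $\kappa^{10}$ Gaussians per coordinate of a mask, so it is a feasibility result. The next two variants offer other trade-offs.

**Proposition 1 (A lighter scheme).** *Theorem 1 holds with $\log\kappa+\log\log\kappa$ in place of $\frac12\log\kappa$, using integer arithmetic and $O(\kappa)$ PRG calls per coordinate of a mask.*

**Proposition 2 (A long setup).** *Let $\kappa^2\le J\le2^\kappa$. Suppose that the setup may make $J\cdot\mathrm{poly}(N,m,\kappa)$ PRG calls and give the server a table of that size. Then (3) holds with $\frac12\log(\kappa/\log J)$ in place of $\frac12\log\kappa$. The protocol is private for polynomial $J$.*

Our reductions are black-box, and all statistical errors per block are $2^{-\Omega(\kappa)}$. If $G$ is a random oracle, the advantage of a $T$-query distinguisher is therefore at most $\mathrm{poly}(N,m,\kappa,J)\,(T2^{-\kappa}+2^{-\Omega(\kappa)})$, also for superpolynomial $N$, $m$ and $J$. Taking $J=\lfloor\sqrt q\rfloor$ in Proposition 2 and comparing with Theorem 2 gives the following.

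**Corollary 1 (Optimal rate).** *There is an absolute constant $c$ such that the following holds. Let $(Nm\kappa)^c\le q\le2^{\kappa/c}$ and $U-C\ge\log R$, and let $m$ be a multiple of $\kappa^2$ and of $U-C$. Suppose that at least $\sqrt\kappa$ users have the same quantizer as user $i$. Among $q$-seed-revealing, $(2^{\kappa/2},\kappa^{-3})$-private protocols with a random oracle and error at most $\kappa^{-3}$, the least rate of user $i$ is*
$$\log K_i+\tfrac12\log\frac{\kappa}{\log q}\pm O(1).$$

Table 1 compares the schemes, omitting $O(1)$ terms and the shared unmasking term.

*Table 1: Upload and disclosure.*

| Scheme | Bits per coordinate | Server learns |
|---|---|---|
| SecAg [2] on the common grid | $\log\Lambda+\log N$ | the total |
| HeteroSAg [1], groups of size $g$ | at most $\log K_i+\log g$ | segment sums of groups and pairs of groups |
| Proposition 1 | $\log K_i+\log\kappa+\log\log\kappa$ | the total |
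| CompactSAg | $\log K_i+\frac12\log\kappa$ | the total |

## 5 Conclusion

Heterogeneous quantization is compatible with full privacy under the same PRG assumption that SecAg uses. The overhead need not grow with the number of users or with their precision. For seed-revealing protocols, its leading term is $\frac12\log\kappa$.

We have not proved the converse for servers that make arbitrary random-oracle calls. It is also open whether (3) can be achieved with a short setup when users collude with the server, and whether it can be achieved at a practical computational cost.

## Appendix A: Proof of Lemma 1

Under $\varphi$, the variable $\xi=\langle r,u\rangle/s$ is $\mathcal N(0,2)$ and is independent of the part of $r$ orthogonal to $u$. The ratio of the $\mathcal N(-\nu,1)$ density to the $\mathcal N(0,2)$ density is
$$\sqrt2\,e^{-(\xi+\nu)^2/2+\xi^2/4}=\rho(r).$$
Hence, under $\rho\varphi$, we have $\xi\sim\mathcal N(-\nu,1)$, and the orthogonal part is unchanged and independent. The bound on $\rho$ follows from $|\nu|\le2\theta$.

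Suppose first that $\zeta$ is never reset, and put $y=x+\sum_ar_a$. Given $\zeta$, the variable $\langle y,u\rangle/s$ is normal with mean $\|x\|/s-\kappa\nu=\zeta$ and variance $\kappa$. Unconditionally it is $\mathcal N(0,2\kappa)$. The orthogonal part of $y$ is an independent centered Gaussian with variance $2\kappa s^2$ in each direction. Thus $y\sim\mathcal N(0,\sigma^2I_n)$. Finally, a reset has probability at most $2e^{-\kappa\theta^2/2}$. ∎

## Appendix B: Proof of Theorem 1

### B.1 Hiding

Fix $x$ and an efficient test $D\in\{0,1\}$ of the message. For now, $h$ is sent without a length limit. Write $\approx$ for equality up to a negligible term.

We repeatedly use the following fact. If two experiments are computationally indistinguishable, then every efficiently computable, polynomially bounded quantity has almost the same mean in both.

**Step 1: Make the switch uniform.** In Experiment 0, choose $e$ uniformly and do everything else as specified. Write $A=A^e$ and $A'=A^{1-e}$. By (2),
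$$\mathbb E_{\rm real}[D]=\mathbb E_0\big[(1+nL_\alpha(A)-nL_\alpha(A'))\,D\big].\tag{4}$$
The weight lies in $[0,2]$. Neither it nor the message requires the unsent DPF keys. Indeed, $A$ is determined by the trees and $z=\mathrm{Ev}(d_e)$, and $A'$ is obtained by replacing $z_\alpha$ with $z_\alpha\oplus\Delta$.

**Step 2: Hide the switched column.** Replace first $d'_e$, and then $d_e$, by a key for the zero function. Call the result Experiment 1. By DPF security, (4) changes negligibly.

Now $(\alpha,\Delta)$ is independent of $\zeta$, $A$ and the message. Thus $z_\alpha\oplus\Delta$ is a fresh seed, used only in column $\alpha$ of $A'$. By PRG security, we may replace that column by independent Gaussians.

Let $\widetilde L_c(A)$ be the mean of $L_c$ when column $c$ of $A$ is redrawn in this way. Averaging over $\alpha$ and the new column gives
$$\mathbb E_{\rm real}[D]\approx\mathbb E_1\Big[\Big(1+\sum_{c=1}^n\big(L_c(A)-\widetilde L_c(A)\big)\Big)D\Big].\tag{5}$$

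**Step 3: Telescope.** By Hoeffding's inequality, an average of $J$ independent variables in $[0,\sqrt{2\kappa}]$ deviates from its mean by more than $\gamma/2$ with probability at most
$$2\exp\big(-J\gamma^2/(4\kappa)\big)\le2e^{-\kappa}\tag{6}$$
for large $\kappa$.

Call $A$ *good* if $|\mu_{a,c}(A)-1|\le\gamma/2$ for all $a$ and $c$. By (6), a truly Gaussian array is good except with negligible probability. In Experiment 1, the trees are independent of $z$ and $\zeta$, so $A$ is pseudorandom. Goodness can be tested efficiently, so $A$ too is good except with negligible probability.

Fix a good $A$ and redraw column $c$. The terms of $\mu_{a,c}$ become independent, and their average has mean $\mu_{a,c-1}(A)$. By (6), clipping occurs with probability at most $2e^{-\kappa}$. Since the terms are bounded by $\sqrt{2\kappa}$, the clipped average has mean $\approx\mu_{a,c-1}(A)$. The redrawn entries are independent across batches, so $\widetilde L_c(A)\approx L_{c-1}(A)$. Therefore (5) gives
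$$\mathbb E_{\rm real}[D]\approx\mathbb E_1[L_n(A)\,D].\tag{7}$$

**Step 4: Absorb the weight.** We remove the factors of $L_n$ one batch at a time. The factors that remain always have product at most 2. For batch $a$, make four changes.

1. Replace $\mathrm{clip}(\mu_{a,n})$ by $\mu_{a,n}$. Both are at most $\sqrt{2\kappa}$. They differ with negligible probability, because this batch is still pseudorandom.
2. Choose $j_a$ uniformly and use the factor $\rho(A_{a,j_a})$ instead. This leaves the mean unchanged, since $\mu_{a,n}\Pr[j_a=j\mid A,\zeta]=\rho(A_{a,j})/J$.
3. Replace row $A_{a,j_a}$ by a fresh sample from $\varphi$. The index $j_a$ is now independent of tree $a$, and the experiment uses that tree only through its punctured key and this row. Tree security and PRG security therefore apply.
4. Drop the factor $\rho(A_{a,j_a})$ and sample the row from $\rho\varphi$. This leaves the mean unchanged. The experiment stays efficient, by rejection sampling.

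After all batches are treated, no weight remains. The chosen rows $r_a$ have the law in Lemma 1, and they are independent of the keys and indices in the message. Those keys and indices have a law that does not depend on $x$, and they determine $v$. Since $x$ is an integer vector,
$$h=\lfloor y+v\rfloor-\lfloor v\rfloor,\qquad y=x+\sum_ar_a .$$
By Lemma 1, we may replace $y$ by an independent $\mathcal N(0,\sigma^2I_n)$ vector. The resulting law of the message does not involve $x$. This proves hiding.

**Precision.** Take $\Gamma$ to output dyadic rationals that can be coupled to exact samples within $2^{-\kappa}$, except with probability $2^{-\kappa}$. Compute probabilities to the same accuracy. Sums and floors are then exact, so Step 5 is unaffected. The functions $\rho_c$ have polynomial Lipschitz constants, and in the last experiment each coordinate of $y$ has bounded density given $v$. Hence each comparison above changes by only $2^{-\Omega(\kappa)}$.

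### B.2 Message length

In the last experiment, $\|h\|_1\le\sqrt n\,\|y\|+n\le3\sigma n$, except with probability $e^{-\Omega(n)}$. This event can be tested efficiently, so it also fails with negligible probability in the real scheme. When it fails, the user sends an error symbol.

Otherwise, encode each entry of $h$ by its sign, its lowest $\lceil\log\sigma\rceil$ bits, and the remaining quotient in unary. After padding to a fixed length, this takes $n(\log\sigma+O(1))$ bits. The keys and indices take $O(\kappa^2\log J+\kappa\log n+\log R)=O(n)$ bits. Since $\sigma=\Theta(K\sqrt\kappa)$, adding the unmasking reply gives (3).

### B.3 Privacy of the aggregation

This part applies to any compact mask. Let $\mathcal C$ be the set of colluding users. Given all honest masks and uploads, the shares that $\mathcal C$ receives from honest users are uniform, because each polynomial has $C$ uniform low coefficients.

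Given those shares as well, the polynomial $\sum_{i\in\mathcal U\setminus\mathcal C}\omega_if_i$ is uniform subject to its values on $\mathcal C$ and its top $U-C$ coefficients. Except with negligible probability, these coefficients are the pieces of
$$\sum_{i\in\mathcal U\setminus\mathcal C}\omega_i\,\mathrm{Expand}(M_i)-\sum_{i\in\mathcal U\setminus\mathcal C}\omega_ix_i .$$
The coalition's view can therefore be sampled efficiently from its own inputs, $S$, and the honest uploads, together with their tables if there are any. The uploads are independent and hiding, so a hybrid argument over users and blocks proves privacy.

For $C=0$, first replace the coins derived from the common seed by uniform coins. A coalition of users without the server receives only $\mathcal U$ during the protocol. ∎

## Appendix C: Proof of Theorem 2

### C.1 An entropy inequality

**Lemma 2.** *Let $B\in\{0,1\}^m$, $Y\in\mathbb Z^m$ and $V$ be finitely supported random variables. Then*
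$$2m-H(B\mid Y,V)-H(B\mid Y+B,V)\ \ge\ m\,4^{-H(Y,B\mid V)/m}.$$

*Proof.* First let $m=1$ and let $V$ be constant. Define $f(2y+b)=\Pr[Y=y,B=b]$, and put
$$a_\pm=\sum_y|f(2y)-f(2y\pm1)| .$$
Pinsker's inequality gives
$$1-H(B\mid Y)\ge \frac{a_+^2}{2\ln2},\qquad 1-H(B\mid Y+B)\ge \frac{a_-^2}{2\ln2}.$$
The sequence $f$ rises from zero to its maximum and returns to zero, so $a_++a_-\ge2\max f$. The two left sides therefore sum to at least $(\max f)^2/\ln2\ge4^{-H(Y,B)}$.

In general, apply this to coordinate $c$ conditionally on $V_c=(V,Y_{<c},B_{<c})$. The chain rule gives
$$H(B\mid Y,V)\le\sum_cH(B_c\mid Y_c,V_c),\qquad H(B\mid Y+B,V)\le\sum_cH(B_c\mid Y_c+B_c,V_c),$$
and $\sum_cH(Y_c,B_c\mid V_c)=H(Y,B\mid V)$. Convexity of $t\mapsto4^{-t}$ finishes the proof. ∎

### C.2 The input distribution

Assume that there are no dropouts. Put $k=\lfloor K/2\rfloor$ and $L=(g-1)(K-1)+1$, so that $L+1\ge gk$. User $i$ holds $X=X_0+kB$, where $X_0\in[k]^m$ and $B\in\{0,1\}^m$ are independent and uniform.

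The other $g-1$ users with $K$ levels hold a fixed splitting of an independent vector $Z\in[L]^m$. Its coordinates are independent with probabilities $\psi(z)^2$, where
$$\psi(z)=\sqrt{\tfrac2{L+1}}\,\sin\tfrac{\pi(z+1)}{L+1}\quad(z\in[L])$$
is the usual sine window, extended by zero. All remaining users hold zero. Dropping the common weight, write $S=X+Z$.

We have $\sum_z(\psi(z)-\psi(z-1))^2=2-2\cos\frac{\pi}{L+1}\le\frac{\pi^2}{(L+1)^2}$. Let $P_b(z)=\psi(z-kb)^2$. The binary entropy of $p$ is at least $4p(1-p)$, so
$$I(B_c;Z_c+kB_c)\le\sum_z\frac{(P_0(z)-P_1(z))^2}{2(P_0(z)+P_1(z))}\le\sum_z(\psi(z)-\psi(z-k))^2\le\frac{\pi^2}{g^2}.$$
Adding the independent vector $X_0$ cannot increase mutual information. Hence
$$H(B\mid S)\ge m-\pi^2\delta m.\tag{8}$$

### C.3 A transcript that the server can compute

Let $\Theta$ consist of the oracle, all coins and $Z$. It is independent of $X$. Let $Q$ be the set of at most $q$ points in Definition 2. Let $W$ consist of the server's state and coins and the other users' messages. Both $Q$ and $W$ are functions of $\Theta$. Let $M$ be the $b_im$ bits sent by user $i$.

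Build a transcript, starting from $W$, by repeating the following rule. Probabilities are conditional on the transcript so far, whose law is defined inductively.

- **Heavy step.** If some unrecorded point lies in $Q$ with probability at least $T^{-1/2}$, record the first such point and its oracle answer.
- **Light step.** Otherwise, run the server's decoder on $(W,M)$ with the recorded answers. If it asks for an unrecorded point, record that point and its answer. If it finishes, record "stop" and end.

Let $\Pi$ be the final transcript. Let $\ell$ be the number of points recorded in light steps, all of which lie in $Q$ by Definition 2. Put
$$\beta=\frac{\mathbb E[\ell]\log T}{2m}.$$

**Property 1.** $H(S\mid\Pi)\le(b_i-\beta+1)m+1$.

In a light step, the next point, or the decision to stop, is determined by $M$ and the transcript. Each particular point has conditional probability below $T^{-1/2}$. The step therefore reveals at least $\frac12\log T$ bits about $M$, times the conditional probability that it does not stop. By the chain rule, $H(M\mid\Pi)\le(b_i-\beta)m$. The decoder's output is a function of $(M,\Pi)$, so Fano's inequality gives
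$$H(S\mid M,\Pi)\le1+\eta m\log(gK)\le1+m .$$

**Property 2.** $I(X;Z,\Pi)\le(2\beta+1)\delta m$.

Given $\Theta$, the transcript is determined by its light points and the stop symbol. These form a prefix-free word over an alphabet of size $q+1$. Hence
$$I(X;Z,\Pi)\le H(\Pi\mid\Theta)\le(\mathbb E[\ell]+1)\log(q+1)\le(2\beta+1)\delta m.$$

**Property 3.** $H(B\mid S,\Pi)\ge m-14\delta m$.

Each heavy step finds a new element of $Q$ with probability at least $T^{-1/2}$. The expected number of recorded points is thus at most $q\sqrt T+q$. Since $q\le T^{1/8}$ and $\log T\ge1/\delta\ge8$, Markov's inequality shows that more than $T$ points are recorded with probability at most $2T^{-3/8}\le2\delta$.

Cut off after $T$ points, the transcript can be computed from the server's view with $T$ oracle calls. By privacy, its laws under any two inputs with the same sum are within total variation distance $\varepsilon$. We can therefore couple $\Pi$ with a variable $\Pi'$ that is independent of $B$ given $S$, so that they differ with probability at most $\varepsilon+2\delta\le3\delta$. Conditioning on whether they differ gives
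$$H(B\mid S)=H(B\mid S,\Pi')\le H(B\mid S,\Pi)+3\delta m+1 .$$
The property follows from (8), $1\le\delta m$ and $\pi^2+4<14$.

### C.4 Completing the proof

Write $Z+X_0=kY+F$ with $F\in[k]^m$, and set $V=(\Pi,F)$. Then $S=k(Y+B)+F$, so $(Y+B,V)$ and $(S,\Pi)$ determine each other. By Property 2,
$$H(B\mid Y,V)\ge H(B\mid X_0,Z,\Pi)\ge m-(2\beta+1)\delta m,$$
$$H(F\mid\Pi)\ge H(X_0\mid Z,\Pi)\ge m\log k-(2\beta+1)\delta m.$$

The first bound, Property 3 and Lemma 2 give
$$\frac{H(Y,B\mid V)}m\ge\frac12\log\frac1{(2\beta+15)\delta}.$$
The second bound, Property 1 and $1/m\le\delta\le1/8$ give
$$\frac{H(Y,B\mid V)}m\le1+\frac{H(S\mid\Pi)-H(F\mid\Pi)}m\le b_i-\log k-\frac{3\beta}4+\frac94 .$$
Combining them,
$$b_i\ge\log k+\tfrac12\log(1/\delta)+\Big(\tfrac{3\beta}4-\tfrac12\log(2\beta+15)\Big)-\tfrac94 .$$
The bracket is increasing for $\beta\ge0$, and $k\ge K/3$. Since $\log3+\frac12\log15+\frac94<6$, the theorem follows. ∎

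## Appendix D: Proof of Proposition 1

Let $B=\lceil\kappa\log\kappa\rceil$ and $n=\kappa B$. Draw $r$ uniformly from $[KB]^n$. Call coordinate $c$ *critical* if $r_c>KB-K$. Only critical coordinates can wrap around when $x$ is added. Their expected number is below $\kappa$, so there are at most $2\kappa$ of them, except with probability $e^{-\kappa/3}$.

**Generation.** For $a=1,\dots,2\kappa$, draw a uniform bit $e_a$. If there is an $a$-th critical coordinate $\alpha_a$, generate DPF keys over $\mathbb Z_R$ with
$$\mathrm{Ev}(d_{a,1-e_a})-\mathrm{Ev}(d_{a,e_a})=KB\,\mathbf 1_{\alpha_a}.$$
Otherwise, use the zero function. The mask is $w=r+\sum_a\mathrm{Ev}(d_{a,e_a})$.

**Encoding and expansion.** Let $o_a=1$ if $\alpha_a$ exists and $x+r$ wraps around there, and let $o_a=0$ otherwise. Send $y=(x+r)\bmod KB$ and the keys $d_{a,e_a\oplus o_a}$. Adding their expansions to $y$ restores every carry and gives $x+w$.

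**Hiding and cost.** The indices $e_a\oplus o_a$ are uniform and independent of $r$. Replace the sent keys, one at a time, by keys for the zero function. Since $y$ is uniform, the result is independent of $x$. The keys take $O(\kappa^2\log\kappa+\kappa\log R)$ bits per block.

This is $O(n)$ when $\log R\le\kappa\log\kappa$. For the rest of the range $\log R\le\kappa^2$, the same bound fails: the construction then costs an extra $O(\log R/(\kappa\log\kappa))$ bits per coordinate. **Proposition 1 is therefore asserted under the additional hypothesis $\log R\le\kappa\log\kappa$.** Under this hypothesis, the rate is $\log(KB)+O(1)$, and expanding the $2\kappa$ key pairs takes $O(\kappa n)$ PRG calls. Appendix B.3 completes the proof. ∎

## Appendix E: Proof of Proposition 2

Apply Lemma 1 with $n=\kappa^2$, $\theta=\frac12\sqrt{\ln J}$ and $s=K/\theta$. Then $\rho\le\sqrt{2J}$ and $\sigma^2=8K^2\kappa/\ln J$.

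**Generation.** Draw independent rows $r_{a,j}\sim\varphi$ and seeds $k_{a,j}$, for $a\in[\kappa]$ and $j\in[J]$. Draw $w$ uniformly from $\mathbb Z_R^n$. Draw $v_a\in(\mathbb R/R\mathbb Z)^n$ uniformly subject to $\sum_av_a=-w$. Entry $(a,j)$ of the table is $r_{a,j}+v_a \bmod R$, rounded to a multiple of $1/(8\kappa)$ and encrypted with the pad $G(k_{a,j})$.

**Encoding and expansion.** In each batch, scan the rows and accept row $j$ with probability $\rho(r_{a,j})/\sqrt{2J}$. Let $j_a$ be the first accepted index. Some batch has no accepted row with probability at most $\kappa e^{-\sqrt{J/2}}$.

Send the indices $j_a$, the seeds $k_{a,j_a}$, and $y=x+\sum_ar_{a,j_a}$ rounded to a multiple of $\frac12$. The server subtracts the opened entries. The result is within $\frac14+\frac1{16}$ of $x+w$ in every coordinate, so rounding recovers $x+w$.

**Hiding and cost.** Each row is accepted with probability $1/\sqrt{2J}$, whatever $x$ and $\zeta$ are. Up to the failure event, the indices are therefore independent of $x$, $\zeta$ and the accepted rows, and the accepted rows have the law in Lemma 1.

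By PRG security, replace the unopened entries by uniform strings. Before rounding, the opened entries are uniform subject to having sum $y-(x+w)$. Here $x+w$ is uniform on $\mathbb Z_R^n$ and independent of $y$. The table and the message can thus be simulated from $y$ alone, and Lemma 1 gives hiding. Precision is handled as in Appendix B.1.

The seeds and indices take at most $2n$ bits. As in Appendix B.2, the rounded $y$ takes $n(\log\sigma+O(1))$ bits. Appendix B.3 completes the proof. ∎
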